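\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Pl}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}{\mathbf{r}}

\title{Burstiness of Markovian Arrival Processes\\ under Detailed Balance, a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asanjarani and Nazarathy proved four properties of irreducible Markovian Switched Poisson Processes (MSPPs) and irreducible two-state Markov Modulated Poisson Processes (MMPPs): (I) The counts are overdispersed. (II) The event-stationary inter-event time has a non-increasing hazard rate. (III) Its squared coefficient of variation is at least one. (IV) It is stochastically smaller than the time-stationary wait for an event. We give one short proof for both classes, including the strict inequalities for two unequal rates and the upper bound for MSPPs. The proof applies to every finite irreducible Markovian arrival process whose transitions without events satisfy detailed balance. For irreducible MMPPs of any finite order, we also derive (III), a theorem of He, from Jensen's inequality, and we disprove the conjectured property (IV) by an example with sixteen states.
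\end{abstract}

\section{Introduction}

A Markovian Arrival Process (MAP) is a stream of events driven by a finite irreducible continuous time Markov chain, called the phase process. Its generator is split as $Q=C+D$, where $D$ holds the rates that produce an event and $C$ holds the rest. When $D$ is diagonal the MAP is a Markov Modulated Poisson Process (MMPP), and when $C$ is diagonal it is a Markovian Switched Poisson Process (MSPP). Both serve as models of traffic that is burstier than a Poisson process.

A MAP has two stationary versions. The \emph{time-stationary} one starts from the stationary phase distribution $\bpi$. The \emph{event-stationary} one starts from the equilibrium distribution $\bal$ of the phase just after an event. Let $T_1^{\bpi}$ and $T_1^{\bal}$ be their first event times, and let $N(t)$ count the time-stationary events in $[0,t]$. Two usual measures of burstiness are
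\[
c^2=\frac{\Var(T_1^{\bal})}{(\E[T_1^{\bal}])^2}
\qquad\mbox{and}\qquad
d^2=\lim_{t\to\infty}\frac{\Var(N(t))}{\E[N(t)]}.
\]
Asanjarani and Nazarathy \cite{AN} studied these four properties:
\begin{description}
\item (I) $d^2\ge1$.
\item (II) The hazard rate $h(t)$ of $T_1^{\bal}$ is non-increasing.
\item (III) $c^2\ge1$.
\item (IV) $\Pl(T_1^{\bpi}>t)\ge\Pl(T_1^{\bal}>t)$ for all $t\ge0$.
\end{description}

Their main result is that (I)--(IV) hold for all MSPPs and all two-state MMPPs. They treat the two classes separately. For MSPPs they obtain (I) from the deviation matrix formula and the overdispersion of Cox processes, (II) from a variance, and (IV) by sorting the phases and following a change of sign. For two-state MMPPs they evaluate all four quantities in closed form, which involves a Laplace inversion and an explicit matrix exponential.

We use instead one feature that the two classes share, \emph{detailed balance for $C$}:
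\begin{equation}\label{eq:db}
\pi_iC_{ij}=\pi_jC_{ji}\qquad\mbox{for all phases } i,j.
\end{equation}
Under \eqref{eq:db}, $T_1^{\bpi}$ is exponential with a random rate, and each of (II)--(IV) follows from a one-line identity. Property (I) holds because $\Var(N(t))-\E[N(t)]$ is itself a variance. There is no deviation matrix, no transform inversion and no sorting of phases, and $e^{Ct}$ is never evaluated. The one added tool is the diagonalization of a symmetric matrix, which in the two classes above is either already diagonal or of size $2\times2$.

The ingredients have a history. The representation of passage times of reversible chains as mixtures of exponentials is classical, see Keilson \cite{Keilson} and Aldous and Fill \cite[Chapter~3]{AF}. The variance argument for (II) is the one used for MSPPs in \cite{AN}, where it is also remarked, without proof, that (III) and (IV) hold for MMPPs with symmetric $C$. The relation behind our proof of (I) also underlies \cite[Proposition~3.1]{AN} and the moment matching of Nazarathy and Weiss \cite{NW}, see \cite[Proposition~3.1]{AHN}. Our contribution is to bring both classes and all four properties under \eqref{eq:db}.

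For general MMPPs, (III) and (IV) were conjectured in \cite{AN}. He \cite{He} proved (III) through bounds for a class of phase-type distributions.\footnote{Statement numbers and descriptions of proofs in \cite{AN} refer to its 2019 arXiv version. Of the journal version and of \cite{He}, we have consulted only the abstracts and opening lines.} We include a direct proof of that theorem and a counter-example to (IV).

Section~\ref{sec2} collects the basic formulas. Section~\ref{sec3} proves the main result of \cite{AN}. Section~\ref{sec4}, which that proof does not need, deals with the conjectures, and Section~\ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

\paragraph*{MAPs:} Throughout, $Q=C+D$ is the generator of an irreducible chain on $p<\infty$ phases, $D$ is non-negative and non-zero, and $C$ is non-negative off the diagonal. We write $X(\cdot)$ for the stationary phase process. Using $Q\one=\mathbf 0$ and $\bpi Q=\mathbf 0$, put
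\[
\br=D\one=-C\one,\qquad
\lambda^*=\bpi\br,\qquad
\bal=\frac{\bpi D}{\lambda^*}=-\frac{\bpi C}{\lambda^*},\qquad
v=\sum_i\pi_i(r_i-\lambda^*)^2.
\]
Thus $r_i$ is the event rate in phase $i$. As all $\pi_i$ are positive, $v>0$ unless all $r_i$ are equal. The accumulated rate $\Lambda(t)=\int_0^t r_{X(s)}\,ds$ has mean $\lambda^*t$.

We use three textbook facts, see \cite[Chapters~II, III and XI]{Asmussen}. The eigenvalues of $C$ have negative real parts. The matrix $e^{Qt}$ tends to $\one\bpi$ exponentially fast. For an initial phase distribution $\boldsymbol\eta$, the number of events in $[0,t]$ has generating function $z\mapsto\boldsymbol\eta e^{(C+zD)t}\one$.

\paragraph*{Counts:} Take $\boldsymbol\eta=\bpi$ and differentiate the generating function at $z=1$ by Duhamel's formula. Since $\bpi e^{Qu}=\bpi$ and $e^{Qu}\one=\one$, we get
\begin{equation}\label{eq:fact}
\E[N(t)]=\lambda^*t,\qquad
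\E[N(t)(N(t)-1)]=2\int_0^t\!\int_0^w\bpi De^{Q(w-u)}\br\,du\,dw.
\end{equation}

\paragraph*{Inter-event times:} Taking $z=0$ gives the two survival functions,
\begin{equation}\label{eq:SG}
S(t):=\Pl(T_1^{\bpi}>t)=\bpi e^{Ct}\one,\qquad
G(t):=\Pl(T_1^{\bal}>t)=\bal e^{Ct}\one=-\frac{S'(t)}{\lambda^*}.
\end{equation}
So $T_1^{\bal}$ has mean $\int_0^\infty G(t)\,dt=1/\lambda^*$. Integrating by parts, its second moment is $2\int_0^\infty tG(t)\,dt=(2/\lambda^*)\int_0^\infty S(t)\,dt$. Hence
\begin{equation}\label{eq:c2}
c^2=2\lambda^*\int_0^\infty S(t)\,dt-1
=1+2\lambda^*\int_0^\infty\big(S(t)-G(t)\big)\,dt.
\end{equation}

\paragraph*{MSPP:} Here $C=-\mathrm{diag}(c_i)$ and $r_i=c_i$. Condition \eqref{eq:db} holds because both sides vanish for $i\ne j$.

\paragraph*{MMPP:} Here $D=\mathrm{diag}(\lambda_i)$ and $r_i=\lambda_i$. The matrices $C$ and $Q$ agree off the diagonal, so \eqref{eq:db} says that $X(\cdot)$ is reversible. This always holds for $p=2$, where $\bpi Q=\mathbf 0$ reads $\pi_1Q_{12}=\pi_2Q_{21}$.

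\section{Main Results}\label{sec3}

We begin with the counts, which are overdispersed at every time.

\begin{proposition}\label{prop:I}
For every MAP satisfying \eqref{eq:db}, and for every MMPP,
\[
\Var(N(t))=\E[N(t)]+\Var(\Lambda(t)).
\]
Consequently, with $K(s)=\Cov(r_{X(0)},r_{X(s)})$,
\begin{equation}\label{eq:d2}
d^2=1+\frac{2}{\lambda^*}\int_0^\infty K(s)\,ds\ \ge\ 1.
\end{equation}
\end{proposition}

\begin{proof}
In both cases $(\bpi D)_j=\pi_jr_j$. This is immediate for diagonal $D$, and under \eqref{eq:db} we have $(\bpi D)_j=-\sum_i\pi_iC_{ij}=-\pi_j\sum_iC_{ji}=\pi_jr_j$. So the integrand in \eqref{eq:fact} equals $\E[r_{X(u)}r_{X(w)}]$, and $\E[N(t)(N(t)-1)]=\E[\Lambda(t)^2]$. As $N(t)$ and $\Lambda(t)$ have the same mean, the first claim follows. Since $K$ decays exponentially, the non-negative quantity $\Var(\Lambda(t))/t=2\int_0^t(1-s/t)K(s)\,ds$ tends to $2\int_0^\infty K(s)\,ds$.
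\end{proof}

The other three properties come from one random variable.

\begin{lemma}\label{lem:R}
Under \eqref{eq:db} the eigenvalues of $-C$ are real and positive. There is a random variable $R$, with values among them, such that
\[
S(t)=\E[e^{-Rt}],\qquad \lambda^*G(t)=\E[Re^{-Rt}],\qquad \E[R]=\lambda^*,\qquad \Var(R)=v.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:db}, $C$ is self-adjoint for $\langle\mathbf x,\mathbf y\rangle=\sum_i\pi_ix_iy_i$. Take an orthonormal basis with $-C\phi_k=\rho_k\phi_k$. The $\rho_k$ are real, hence positive. The weights $\langle\one,\phi_k\rangle^2$ sum to $\langle\one,\one\rangle=1$. Choose $k$ at random with these weights and let $R=\rho_k$. Then
\[
\E[e^{-Rt}]=\langle\one,e^{Ct}\one\rangle=S(t),\qquad
\E[R]=\langle\one,\br\rangle,\qquad
\E[R^2]=\langle C\one,C\one\rangle=\langle\br,\br\rangle.
\]
The formula for $G$ follows from \eqref{eq:SG}.
\end{proof}

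\begin{proposition}\label{prop:main}
Every MAP satisfying \eqref{eq:db} has properties (II), (III) and (IV). If also $v>0$, then $c^2>1$, and $h'(t)<0$ and $S(t)>G(t)$ for all $t>0$.
\end{proposition}

\begin{proof}
The hazard rate $h(t)=-G'(t)/G(t)=\E[R^2e^{-Rt}]/\E[Re^{-Rt}]$ is the mean of $R$ after its law is reweighted in proportion to $Re^{-Rt}$. Write $\Var_t$ for the variance under this law. The quotient rule gives (II):
\[
h'(t)=-\Var_t(R)\le0.
\]
Next, since $\E[\lambda^*-R]=0$,
\[
\lambda^*\big(S(t)-G(t)\big)=\E\big[(\lambda^*-R)(e^{-Rt}-e^{-\lambda^*t})\big]\ge0,
\]
because the two factors have the same sign. This is (IV), and (III) follows from \eqref{eq:c2}. If $v>0$ then $R$ is not constant, so both displayed inequalities are strict for $t>0$, and $c^2>1$.
\end{proof}

The same variable bounds $c^2$ from above. The argument is the standard proof of Kantorovich's inequality \cite{Steele}, the inequality used for this purpose in \cite{AN}.

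\begin{proposition}\label{prop:upper}
Under \eqref{eq:db}, let $a$ and $b$ be the least and greatest eigenvalues of $-C$. Then $c^2\le(a+b)^2/(2ab)-1$.
\end{proposition}

\begin{proof}
From $(R-a)(b-R)\ge0$ we get $R+ab/R\le a+b$. By \eqref{eq:c2} and Lemma~\ref{lem:R},
\[
2ab\,(c^2+1)=4\,\E[R]\,\E[ab/R]\le\big(\E[R]+\E[ab/R]\big)^2\le(a+b)^2.\qedhere
\]
\end{proof}

Specializing gives all of statements 3.1--3.6 of \cite{AN}.

\begin{theorem}[Asanjarani and Nazarathy]\label{thm}
Assume that the phase process is finite and irreducible.
\begin{enumerate}
\item[(a)] Every MMPP satisfies (I).
\item[(b)] Every MSPP satisfies (I)--(IV), and $c^2\le2\kappa^2/\gamma^2-1$, where $\kappa$ and $\gamma$ are the arithmetic and geometric means of $\min_ic_i$ and $\max_ic_i$.
\item[(c)] Every two-state MMPP satisfies (I)--(IV). If $\lambda_1\ne\lambda_2$, then $d^2>1$, $c^2>1$, the hazard rate is strictly decreasing, and (IV) is strict for $t>0$.
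\end{enumerate}
\end{theorem}

\begin{proof}
MSPPs and two-state MMPPs satisfy \eqref{eq:db}, so the three propositions give everything except $d^2>1$ in (c). For two states $Q=\sigma(\one\bpi-I)$ with $\sigma=Q_{12}+Q_{21}$. Hence $Q(\br-\lambda^*\one)=-\sigma(\br-\lambda^*\one)$ and $K(s)=ve^{-\sigma s}$. By \eqref{eq:d2}, $d^2=1+2v/(\lambda^*\sigma)$, which exceeds one when $\lambda_1\ne\lambda_2$.
\end{proof}

The condition $\lambda_1\ne\lambda_2$, which in \cite{AN} appears within the proof, is necessary for strictness: equal rates give a Poisson process.

\section{The Two Conjectures for MMPP}\label{sec4}

We now drop \eqref{eq:db} and consider an MMPP of any order. Given the phase path, its events form a Poisson process with intensity $\lambda_{X(s)}$. Since $\alpha_j=\pi_j\lambda_j/\lambda^*$,
\begin{equation}\label{eq:cox}
S(t)=\E[e^{-\Lambda(t)}],\qquad \lambda^*G(t)=\E[\lambda_{X(0)}e^{-\Lambda(t)}].
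\end{equation}

The next inequality is Conjecture~4.1 of \cite{AN}, proved by He \cite{He}. The equality case was raised in the conclusion of \cite{AN}. Both follow by integrating the well-known Jensen bound on the void probabilities of a Cox process, see for instance \cite[Example~11]{BY}.

\begin{proposition}
An irreducible MMPP has $c^2\ge1$, with equality if and only if all $\lambda_i$ are equal.
\end{proposition}

\begin{proof}
By \eqref{eq:cox} and Jensen's inequality, $S(t)\ge e^{-\lambda^*t}$, so \eqref{eq:c2} gives $c^2\ge1$. If $c^2=1$, then $S(t)=e^{-\lambda^*t}$ for all $t$ by continuity. In that case $(\lambda^*)^2=S''(0)=(\bpi C)(C\one)=\sum_i\pi_i\lambda_i^2$, so $v=0$. Conversely, equal rates give a Poisson process.
\end{proof}

Conjecture~4.2 of \cite{AN} asserts (IV) for every irreducible MMPP. (The same assertion had appeared as a theorem in the earlier preprint \cite{AN18}.) We disprove it with a cyclic phase process. A four-state cycle gives the counter-example of Telek and Horv\'ath to (II), reported in \cite{AN}. Shmalo \cite{Shmalo} uses longer cycles with small sinusoidal rates, and the same covariance calculation as below, against a queueing conjecture of Ross.

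\begin{proposition}
Let $\theta=\pi/8$ and $\varepsilon=10^{-3}$. Consider the MMPP on the integers modulo $16$ whose only phase transitions are $j\to j+1$, at rate $1$, and whose event rates are
\[
\lambda_j=\varepsilon\big(1+\cos(\theta j+\theta/2)\big)>0.
\]
Then $\Pl(T_1^{\bpi}>t_0)<\Pl(T_1^{\bal}>t_0)$ at $t_0=3\pi/(2\sin\theta)=12.31\ldots$
\end{proposition}

\begin{proof}
Put $Y(s)=\cos(\theta X(s)+\theta/2)$ and $Z=\int_0^{t_0}Y(s)\,ds$. The stationary phase is uniform, so $\E[Y(0)]=0$ and $\lambda^*=\varepsilon$. We have $|Z|<13$, and $|e^{-y}-1+y|\le y^2$ for $|y|\le1$. Hence \eqref{eq:cox} gives
\begin{equation}\label{eq:gap}
e^{\varepsilon t_0}\big(G(t_0)-S(t_0)\big)=\E[Y(0)e^{-\varepsilon Z}]
\ge-\varepsilon\,\E[Y(0)Z]-169\,\varepsilon^2.
\end{equation}

Write $X(s)=X(0)+M(s)$ modulo $16$, where $M$ is a unit rate Poisson process independent of $X(0)$. Let $x=\tan(\theta/2)$, so that $e^{\mathrm i\theta}-1=(\mathrm i-x)\sin\theta$. Averaging over $X(0)$ gives
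\[
\E[Y(0)Y(s)]=\tfrac12\E[\cos(\theta M(s))]
=\tfrac12\,\mathrm{Re}\,e^{(e^{\mathrm i\theta}-1)s}
=\tfrac12e^{-xs\sin\theta}\cos(s\sin\theta).
\]
Substituting $u=s\sin\theta$ and using $\sin\theta=2x/(1+x^2)$,
\[
\E[Y(0)Z]=\frac{1}{2\sin\theta}\int_0^{3\pi/2}e^{-xu}\cos u\,du
=\frac14\Big(1-\frac{e^{-3\pi x/2}}{x}\Big).
\]
Now $x=0.1989\ldots<1/5$, so $3\pi x/2<1$ and $\E[Y(0)Z]<(1-5/e)/4<-1/5$. The right side of \eqref{eq:gap} therefore exceeds $\varepsilon(0.2-0.169)>0$.
\end{proof}

\section{Conclusion}\label{sec5}

MSPPs and two-state MMPPs satisfy (I)--(IV) for the same reason, namely detailed balance for $C$. The same proof covers every MMPP with a reversible phase process, such as a finite irreducible birth--death chain. Without reversibility an MMPP still satisfies (I) and (III), but (IV) can fail. The least order at which it fails lies between three and sixteen, and we have not determined it.

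\end{document}
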